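# Minimax Functional Estimation with Many Latent Variables Measured by Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ghassami, Shpitser and Ogburn estimate functionals of several latent variables by multiplying proxy-based weights. We determine how many latent variables any estimator can accommodate. We consider $m$ binary latent variables that are independent given $d$ covariates and have $s$-Hölder conditional probabilities. Each is measured by three finite-valued proxies whose unknown error laws do not depend on the covariates. Weighting can have variance exponential in $m$. Nevertheless, for $m=\lfloor n^{2s\beta/d}\rfloor$ with $\beta<1$, the mean of every bounded function of the latent variables and covariates can be estimated at rate $n^{-1/2}$. For $\beta>1$ this is impossible, even for the distribution function of the sum of the latent variables. When $s\le1$ and the covariate density is known, we also find the minimax exponents for $\beta>1$. If the proxies have reliability $\kappa$, with $1/\kappa$ not an integer, the exponent for the hardest bounded target depends on them only through $L=\lceil1/\kappa\rceil$, and consistency is lost at $\beta=L/(L-1)$.

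## 1 Introduction

Studies in medicine, psychometrics and text analysis often concern many unobserved attributes of each unit, such as a patient's conditions or a student's skills. Each attribute is seen only through imperfect measurements, or proxies. The quantity of interest may involve all the attributes jointly, as does the fraction of patients with at most five conditions.

Three conditionally independent proxies identify a discrete latent variable under rank conditions (Kruskal, 1977; Hall and Zhou, 2003; Allman et al., 2009). Influence function-based estimators for one latent variable were developed by Zhou and Tchetgen Tchetgen (2024), Guo et al. (2026a), and Egami and Shin (2026). Guo et al. (2026b), henceforth GGSO, extend this approach to $m$ latent variables that are independent given covariates. They multiply weights across latent variables and obtain $\sqrt n$-consistency for fixed $m$ under conditions on the nuisance estimates. If the latent variables were observed, the mean of a bounded function could be estimated at rate $n^{-1/2}$ whatever the value of $m$. We ask how much of this guarantee survives with proxies.

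Two other lines of work are close to this question. In noisy population recovery, an arbitrary law on $\{0,1\}^m$ is observed through known bit flips. Estimating one point probability to fixed accuracy then takes $\exp\{\Theta(m^{1/3})\}$ observations (Polyanskiy et al., 2017; De et al., 2020). That model has neither covariates nor independence among the latent bits. In random-design variance estimation, units with nearly equal covariates serve as approximate replicates (Robins et al., 2008; Shen et al., 2020; Aronow and Lopatto, 2026). We use this device too, but here the number of replicates needed is set by the quality of the proxies.

We work in a submodel of GGSO with binary latent variables, finite-valued proxies whose error laws do not depend on the covariates, and $s$-Hölder latent probabilities on $[0,1]^d$. Writing $m=\lfloor n^{2s\beta/d}\rfloor$, we prove the following.

1. Every conditionally unbiased weighting scheme has variance exponential in $m$ for a simple threshold target.
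2. A different estimator attains $n^{-1/2}$ for all bounded targets when $\beta<1$. No estimator does so when $\beta>1$.
3. Suppose $s\le1$, the covariate density is known, and the inverse reliability $1/\kappa$ is not an integer. With $L=\lceil1/\kappa\rceil$, the minimax error for the hardest bounded target is
$$\big(m^{d(L-1)/(2s)}/n^{L}\big)^{1/2}\,n^{o(1)},\qquad 1<\beta<L/(L-1).$$
4. For $s\le1$ and known covariate density, we find the exact exponent for the distribution function of the sum of the latent variables. It is below $1/2$ for $\beta>1$ and equals $\kappa/2$ for $\beta\ge3/2$.

The lower bounds hold even with known error laws, so they apply to the general model of GGSO. To our knowledge, these are the first minimax results for that model with growing $m$.

Section 2 describes the model and Section 3 bounds the variance of weighting. Section 4 states the minimax rates, and Section 5 gives the construction behind our estimators. The longer proofs are in the appendices.

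## 2 Preliminaries

### 2.1 Problem Setup

Let $\vec H=(H_1,\dots,H_m)\in\{0,1\}^m$ be unobserved. We observe $n$ independent copies of $\vec O=(X,W_1,\dots,W_m)$, where $X\in[0,1]^d$. The proxies $W_i=(W_i^1,W_i^2,W_i^3)$ of $H_i$ take values in a fixed finite product set $\mathcal W\subset\mathbb R^3$.

**Assumption 1.** The full-data law is
$$p(x,\vec h,\vec w)=g(x)\prod_{i=1}^m\pi_i(x)^{h_i}\{1-\pi_i(x)\}^{1-h_i}\,q_{i,h_i}(w_i).$$

**Assumption 2.** Each unknown *channel* $q_i=(q_{i,0},q_{i,1})$ belongs to a fixed nonempty compact set $\mathcal Q$. Every $(q_0,q_1)\in\mathcal Q$ is a pair of strictly positive product distributions on $\mathcal W$, and each proxy has a strictly larger mean under $q_1$ than under $q_0$.

**Assumption 3.** The density $g$ is known and satisfies $0<g_-\le g\le g_+<\infty$. Each unknown $\pi_i$ takes values in $[a,1-a]$, where $0<a<1/2$. Its partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by a constant $\Lambda>0$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $\Lambda$.

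After a coordinatewise logit transformation of $X$, this model satisfies Assumptions 1–8 of GGSO with $\vec O_{-W}=X$. In particular, the full-data law is identified.

Except in Section 3, we take $m=\lfloor n^{2s\beta/d}\rfloor$ for a fixed $\beta>0$, and $n$ is large. Constants $c,C>0$ may depend on fixed model and tuning parameters, but not on $n$, the target or the true law. We write $\iota=\sqrt{-1}$.

### 2.2 Reliability

For a channel $q=(q_0,q_1)$ and $u\in(0,1)$, let
$$q_u=(1-u)q_0+uq_1,\qquad I(u,q)=\sum_w\frac{\{q_1(w)-q_0(w)\}^2}{q_u(w)}.$$

**Definition 1 (Reliability).** Let $\kappa(u,q)=u(1-u)I(u,q)$, and set
$$\kappa=\min_{u\in[a,1-a],\,q\in\mathcal Q}\kappa(u,q),\qquad L=\lceil1/\kappa\rceil .$$

For $H\sim\mathrm{Bernoulli}(u)$, we have $\kappa(u,q)=\operatorname{Var}\{\mathbb E(H\mid W)\}/\operatorname{Var}(H)$. Hence $0<\kappa<1$ and $L\ge2$.

Write $V_{u,q}(\omega)$ for the variance of $\omega(W)$ when $W\sim q_u$. Direct calculation shows that the weight $\omega_{u,q}=u+(q_1-q_0)/\{I(u,q)\,q_u\}$ satisfies
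$$\langle q_h,\omega_{u,q}\rangle=h\quad(h=0,1),\qquad V_{u,q}(\omega_{u,q})=\frac{u(1-u)}{\kappa(u,q)}.\tag{1}$$

### 2.3 Minimax Risk

Our targets are $\psi=\mathbb E f(\vec H,X)$ for a known function $f$. They belong to Class 1 of GGSO. Let $S=\sum_iH_i$ and $\mu(x)=\mathbb E\{f(\vec H,X)\mid X=x\}$.

**Definition 2 (Minimax risk).** With $P$ ranging over laws satisfying Assumptions 1–3, let
$$\mathcal R_n(f)=\inf_{\hat\psi}\sup_P\big(\mathbb E|\hat\psi-\psi|^2\big)^{1/2},$$
$$\mathcal R_n^{\rm all}=\sup_{|f|\le1}\mathcal R_n(f),\qquad \mathcal R_n^{\rm count}=\max_\tau\mathcal R_n(\mathbb I\{S\le\tau\}).$$

With full data, both risks are at most $n^{-1/2}$ for every $m$.

## 3 Estimating Equations

For our targets, Theorems 3 and 5 of GGSO construct functions $\varphi$ satisfying
$$\mathbb E\{\varphi(\vec O)\mid\vec H,X\}=f(\vec H,X),\tag{2}$$
and estimate $\psi$ by a sample mean of $\varphi$. No choice of weights makes this approach stable in $m$, even when all nuisance functions are known.

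**Proposition 1.** *Let $m$ be odd, let $\pi_i\equiv1/2$ and $q_i=q$ for all $i$, and let $f=\mathbb I\{S\le(m-1)/2\}$. Every $\varphi$ satisfying Equation 2 has*
$$\operatorname{Var}\varphi(\vec O)\ge\frac{\kappa(1/2,q)^{-m}}{4m^2}.$$

*Proof.* Let $Y=\prod_i(2H_i-1)$. Summing alternating binomial coefficients gives
$$|\mathbb E fY|=2^{-m}\binom{m-1}{(m-1)/2}\ge\frac1{2m}.$$
By Equation 2, $\mathbb EfY=\operatorname{Cov}\{\varphi,\mathbb E(Y\mid\vec O)\}$. By independence, $\operatorname{Var}\mathbb E(Y\mid\vec O)=\kappa(1/2,q)^m$. The Cauchy–Schwarz inequality gives the claim. ∎

The mean squared error of such a sample mean therefore diverges once $m$ exceeds a constant multiple of $\log n$.

## 4 Minimax Rates

Define
$$e_j(\beta)=j-(j-1)\beta,\qquad j=1,2,\dots$$
If $[0,1]^d$ is divided into about $n^\beta$ equal cells with $\beta>1$, the expected number of cells containing $j$ units is of order $n^{e_j(\beta)}$.

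### 4.1 Bounded Targets

**Theorem 1.** *Under Assumptions 1–3, if $\beta<1$, then $cn^{-1/2}\le\mathcal R_n^{\rm all}\le Cn^{-1/2}$. The estimator attaining the upper bound does not use $g$.*

The proof is in Appendix C. When $s>d/2$, the theorem allows more latent variables than observations.

**Theorem 2.** *Suppose Assumptions 1–3 hold and $\beta>1$.*

*(i) We have $\mathcal R_n^{\rm all}\ge n^{-\max\{e_L(\beta),0\}/2-o(1)}$. If $\beta>L/(L-1)$, then $\mathcal R_n^{\rm all}\ge c$.*

*(ii) If $s\le1$ and $1/\kappa$ is not an integer, then $\mathcal R_n^{\rm all}=n^{-\max\{e_L(\beta),0\}/2+o(1)}$.*

The upper bound is proved in Appendix D and the lower bound in Appendices E and F.

The integer $L$ has a simple interpretation. If $L\kappa>1$, the proxies of $L$ nearby units estimate each $\pi_i(x)$ more precisely than one direct observation of $H_i$. This suffices for every bounded target. With only $L-1$ units there is a shortfall in precision, and a suitable target amplifies it until those units carry almost no information. The effective sample size is thus the number of clusters of size $L$.

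**Example 1.** Let $d=s=1$, so that the boundary for $\sqrt n$-estimation is $m=n^2$. Suppose each proxy is a binary copy of $H_i$ with a symmetric error rate. Take $\mathcal Q$ to be a small neighborhood of this channel and $a$ close to $1/2$. Theorems 1 and 2 give the following, up to factors $n^{o(1)}$.

| Error rate | $\kappa(1/2,q)$ | $L$ | Minimax error beyond $m=n^2$ | Consistency is lost at |
|---|---|---|---|---|
| 1% | $0.999$ | 2 | $m^{1/4}/n$ | $m=n^4$ |
| 20% | $0.661$ | 2 | $m^{1/4}/n$ | $m=n^4$ |
| 30% | $0.371$ | 3 | $m^{1/2}/n^{3/2}$ | $m=n^3$ |

### 4.2 Count Targets

The hard target in Theorem 2 is a product of majority functions. The boundary $\beta=1$ also applies to the more familiar targets $P(S\le\tau)$. For $\beta>1$, define
$$r(\beta)=\min_{\rho\ge0}\left[\rho+\max\left\{0,\ \sup_{j\ge1}\left(\frac{e_j(\beta)}2-\frac{\rho}{j\kappa}\right)\right\}\right].\tag{3}$$
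Only the finitely many $j$ with $e_j(\beta)>0$ matter.

The bracket equals $1/2$ at $\rho=0$, and is smaller for small $\rho>0$ because $\kappa<1$ and $e_2(\beta)<1$. The term $j=1$ shows that it is always at least $\kappa/2$. If $\beta\ge3/2$, it equals $\kappa/2$ at $\rho=\kappa/2$. Thus
$$\kappa/2\le r(\beta)<1/2,\qquad r(\beta)=\kappa/2\ \text{ for }\beta\ge3/2.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold and $\beta>1$.*

*(i) We have $\mathcal R_n^{\rm count}\ge n^{-r(\beta)-o(1)}$.*

*(ii) If $s\le1$ or $\beta\ge3/2$, then $\mathcal R_n^{\rm count}=n^{-r(\beta)+o(1)}$.*

The upper bound is proved in Appendix D and the lower bound in Appendices E and G. In Equation 3, $\rho$ indexes a frequency at which the conditional characteristic function of $S$ has modulus about $n^{-\rho}$. The estimator uses different cluster sizes $j$ at different frequencies. Exponents that depend on a variance ratio also occur in supersmooth deconvolution (Butucea and Comte, 2009).

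**Example 2.** Let $\kappa>1/2$ and $1<\beta\le3/2$. The minimum in Equation 3 is attained at $\rho=\kappa(\beta-1)$, where the terms $j=1$ and $j=2$ cross. Hence $r(\beta)=1/2-(1-\kappa)(\beta-1)$.

## 5 Pooled Weights

Our estimators average the weights over nearby units *before* multiplying across latent variables. They then remove the resulting bias by extrapolation, in the spirit of Cook and Stefanski (1994).

For $f:\{0,1\}^m\to\mathbb C$, define its multilinear extension
$$F(z)=\sum_{\vec h}f(\vec h)\prod_iz_i^{h_i}(1-z_i)^{1-h_i},\qquad z\in\mathbb R^m.$$
We write $F_x$ for the extension of $f(\cdot,x)$, so that $\mu(x)=F_x(\pi(x))$.

Fix $t_*\in(0,1]$ and an integer $D\ge1$. Let $t_\nu=\nu t_*/D$ for $\nu=0,\dots,D$. Let $c_\nu$ be the Lagrange coefficients for which $\sum_\nu c_\nu P(t_\nu)=P(1)$ for all polynomials $P$ of degree at most $D$.

**Lemma 1.** *Let $F,F'$ extend functions bounded in modulus by one. Let $(Z_i,Z_i')$, $i\le m$, be independent pairs of square-integrable real variables with means $u_i,u_i'\in(0,1)$. Then $\mathbb EF(Z)=F(u)$, and the following hold.*

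*(i) If $\operatorname{Var}Z_i\le u_i(1-u_i)$ for all $i$, then $\mathbb E|F(Z)|^2\le1$.*

*(ii) If $\varepsilon\le1$ and $|\operatorname{Cov}(Z_i,Z_i')|\le\varepsilon\{u_i(1-u_i)u_i'(1-u_i')\}^{1/2}$ for all $i$, then $|\operatorname{Cov}\{F(Z),F'(Z')\}|\le\varepsilon$.*

*(iii) If $v\in[a,1-a]^m$ and $\|u-v\|_2\le a/2$, then*
$$\Big|\sum_\nu c_\nu F\big(t_\nu v+(1-t_\nu)u\big)-F(v)\Big|\le C\|u-v\|_2^{D+1}.$$

The proof, in Appendix A, uses the standard Fourier expansion on a product space (O'Donnell, 2014, Chapter 8).

The channels are unknown and $m$ may greatly exceed $n$, so the estimated weights must have very small bias. We describe the construction for three independent samples of size $n$; using $\lfloor n/3\rfloor$ instead changes only constants. Let $\mathcal G$ be the $\sigma$-field generated by the first sample and the covariates of the second.

**Lemma 2.** *Fix $\eta\in(0,1)$. There is a partition of $[0,1]^d$ into a fixed number of congruent cubes with the following property. For each cube $B$, one can compute numbers $\hat u_i$ from the first sample, and functions $\hat\omega_i:\mathcal W\to\mathbb R$ from $\mathcal G$ and the second-sample values of $W_i$. On an event $\mathcal E\in\mathcal G$ with $P(\mathcal E^c)\le C/n$, these satisfy, for all $i,h,w$ and all $x\in B$:*

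*(i) $|\hat u_i-\pi_i(x)|\le\eta$;*

*(ii) $|\mathbb E(\langle q_{i,h},\hat\omega_i\rangle\mid\mathcal G)-h|\le1/(mn)$;*

*(iii) $\operatorname{Var}\{\hat\omega_i(w)\mid\mathcal G\}\le C/n$;*

*(iv) $\mathbb E\{V_{\pi_i(x),q_i}(\hat\omega_i)\mid\mathcal G\}\le(1+\eta)\pi_i(x)\{1-\pi_i(x)\}/\kappa$.*

The proof, in Appendix B, uses higher-order bias correction by U-statistics, as in Robins et al. (2008).

Since the number of cubes is fixed, it suffices to treat $f$ vanishing outside one cube $B$. We set undefined statistics to zero and project every final estimate onto the unit disc. Events of probability $O(1/n)$ then contribute $O(1/n)$ to the mean squared error, so we work on $\mathcal E$.

Fix $\beta'>\beta$ and refine the partition into $k\asymp n^{\beta'}$ congruent cubes, called *cells*. Let $l$ be a third-sample unit with $X_l\in B$. A vector $\alpha=(\alpha_{l'})$ is *admissible for $l$* if it depends only on the covariates, is supported on third-sample units in the cell of $X_l$, and satisfies
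$$\sum_{l'}\alpha_{l'}=1,\qquad\sum_{l'}|\alpha_{l'}|\le C,\qquad\max_i\Big|\sum_{l'}\alpha_{l'}\pi_i(X_{l'})-\pi_i(X_l)\Big|\le Ck^{-s/d}.$$
Let $\alpha^t=t\mathbf 1_l+(1-t)\alpha$, where $\mathbf 1_l$ is the unit mass at $l$. Define
$$Z_i(\alpha)=\sum_{l'}\alpha_{l'}\hat\omega_i(W_{l'i}),\qquad\Gamma(l,\alpha)=\sum_{\nu=0}^Dc_\nu F_{X_l}\big(Z(\alpha^{t_\nu})\big),\tag{4}$$
with $\Gamma=0$ when $X_l\notin B$. We choose $D$ so that $(D+1)(\beta'-\beta)s/d\ge1$.

At $t=1$, the statistic $F_{X_l}(Z(\alpha^t))$ is a product-weight statistic of the kind considered in Section 3. Equation 4 recovers its mean from small values of $t$, where the variance can be controlled. All our estimators are built from averages of $\Gamma$.

**Remark 1.** The lower bounds are not explained by a large efficiency bound. Suppose the channels are known. Since $\omega_{u,q}$ has covariance one with the score $(q_1-q_0)/q_u$, an influence function for $\psi$ is
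$$\mu(X)-\psi+\sum_i\partial_iF_X(\pi(X))\{\omega_{\pi_i(X),q_i}(W_i)-\pi_i(X)\}.$$
For $|f|\le1$, Equation 1 and Parseval's identity bound its variance by $1/\kappa$ for every $m$. Yet Theorems 2(i) and 3(i) hold with known channels.

## 6 Conclusion

In our model, weighting each unit separately supports at most logarithmically many latent variables. Pooling preserves the parametric rate for $m$ polynomially below $n^{2s/d}$, and no estimator preserves it polynomially above that level. No fixed imperfect channel permits consistent estimation of all bounded targets for $m$ polynomially above $n^{4s/d}$.

Our upper bounds require binary latent variables and channels that do not depend on the covariates. For general $f$, they also require sums over $2^m$ values. We have not determined the exponent in Theorem 2 for $s>1$ or integer $1/\kappa$, the exponent in Theorem 3 for $s>1$ and $\beta<3/2$, or the effect of an unknown $g$ when $\beta>1$.

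## Appendix A

We prove Lemma 1 and then compute the moments of the pooled weights.

*Proof of Lemma 1.* The identity $\mathbb EF(Z)=F(u)$ follows from independence and multilinearity. Expanding $f$ in the orthonormal basis of the product Bernoulli law with mean $u$ gives
$$F(z)=\sum_{A\subseteq\{1,\dots,m\}}\hat f_u(A)\prod_{i\in A}\frac{z_i-u_i}{\sqrt{u_i(1-u_i)}},\qquad\sum_A|\hat f_u(A)|^2\le1.$$
This holds on all of $\mathbb R^m$ because both sides are multilinear.

At $z=Z$, terms with different $A$ are orthogonal, which gives (i).

For (ii), also expand $F'$ around $u'$. Only matching nonempty sets contribute to the covariance. Its modulus is therefore at most $\sum_{A\ne\emptyset}|\hat f_u(A)\hat f'_{u'}(A)|\varepsilon^{|A|}\le\varepsilon$.

For (iii), expand around $v$ and collect terms of equal degree:
$$F(tv+(1-t)u)=\sum_{j\ge0}A_j(1-t)^j,\qquad A_0=F(v).$$
By Cauchy–Schwarz, $|A_j|\le(\|u-v\|_2/a)^j$. Extrapolation is exact for the terms $j\le D$. The others contribute at most $2\sum_\nu|c_\nu|(\|u-v\|_2/a)^{D+1}$. ∎

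Let $\mathbb E_*$, $\operatorname{Var}_*$ and $\operatorname{Cov}_*$ condition on $\mathcal G$ and the third-sample covariates. By Assumption 1, the pooled weights for different $i$ are independent under this conditioning. For admissible $\alpha$, Lemma 2(ii) gives
$$\mathbb E_*Z_i(\alpha^t)=t\pi_i(X_l)+(1-t)\sum_{l'}\alpha_{l'}\pi_i(X_{l'})+O\{1/(mn)\}.$$
In particular, this mean is $\pi_i(X_l)+o(1)$ uniformly.

The partial derivatives of $F_x$ are bounded by 2 on $[0,1]^m$, so the last error term changes $F_x$ by $O(1/n)$. Apply Lemma 1(iii) with $v=\pi(X_l)$ and $u=\sum_{l'}\alpha_{l'}\pi(X_{l'})$. Here $\|u-v\|_2\le C\sqrt m\,k^{-s/d}\le Cn^{-(\beta'-\beta)s/d}$, so our choice of $D$ yields
$$\mathbb E_*\Gamma(l,\alpha)=\mu(X_l)+O(1/n).\tag{5}$$

Now let $\alpha,\alpha'$ be any two vectors of bounded $\ell_1$ norm that depend only on the covariates and are supported on units in $B$. Conditioning further on $\hat\omega_i$ and using Lemma 2(iii)–(iv) gives
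$$|\operatorname{Cov}_*\{Z_i(\alpha),Z_i(\alpha')\}|\le\frac{1+\eta}\kappa\sum_l|\alpha_l\alpha_l'|\,\pi_i(X_l)\{1-\pi_i(X_l)\}+\frac Cn.\tag{6}$$

## Appendix B

*Proof of Lemma 2.* We first recover $(u,q)$ smoothly from $q_u$, using classical moment formulas for two latent classes.

Let $\Delta_1,\Delta_2,\Delta_3>0$ be the differences of the proxy means under $q_1$ and $q_0$. Under $q_u$, the covariance of the first two proxies is $C_{12}=u(1-u)\Delta_1\Delta_2$, and similarly for the other pairs. The mixed third central moment is $C_{123}=u(1-u)(1-2u)\Delta_1\Delta_2\Delta_3$. With $z=C_{123}/\sqrt{C_{12}C_{13}C_{23}}$, we obtain
$$u=\frac12\Big(1-\frac z{\sqrt{z^2+4}}\Big),\qquad\Delta_2=\Big\{\frac{C_{12}C_{23}}{C_{13}\,u(1-u)}\Big\}^{1/2}.$$
Dividing $\operatorname{Cov}(\mathbb I\{W^1=w\},W^2)$ by $u(1-u)\Delta_2$ gives the difference between the two conditional probabilities of $W^1=w$. Together with the marginal probability, this determines both. The other proxies are treated in the same way.

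These formulas define a $C^\infty$ map $\Omega$ on a neighborhood in $\mathbb R^{\mathcal W}$ of the compact set $\{q_u:u\in[a,1-a],\,q\in\mathcal Q\}$. It satisfies $\Omega(q_u)=\omega_{u,q}$ for $u$ in a neighborhood of $[a,1-a]$. After shrinking the domain, its derivatives of each fixed order are bounded.

*Construction.* Fix $B$ and $i$, and drop the index $i$. Let $\hat p$ be the empirical law of $W$ among first-sample units in $B$. Let $\hat u$ be the formula for $u$ evaluated at $\hat p$.

Number the second-sample units in $B$ as $1,\dots,N$, and let $\bar u=N^{-1}\sum_l\pi(X_l)$. Let $\mathcal E$ be the event that $N\ge cn$ and $\|\hat p-q_{\bar u}\|\le n^{-1/3}$ for every $i$. Both $\hat p$ and $q_{\bar u}$ are averages of bounded vectors whose mean is the law of $W$ given $X\in B$. Hoeffding's inequality therefore gives $P(\mathcal E^c)\le Cm\exp(-cn^{1/3})\le C/n$.

Choose a fixed $J$ with $n^{-(J+1)/3}=o\{1/(mn)\}$. Let $\mathbf 1_w\in\mathbb R^{\mathcal W}$ be the unit mass at $w$. Define $\hat\omega$ as the average, over distinct $l_1,\dots,l_J\le N$, of
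$$\sum_{j=0}^J\frac1{j!}\nabla^j\Omega(\hat p)\big[\mathbf 1_{W_{l_1}}-\hat p,\dots,\mathbf 1_{W_{l_j}}-\hat p\big].$$
Changing one $W_l$ changes $\hat\omega$ by at most $C/N$. The Efron–Stein inequality gives (iii).

*Bias.* Let $T$ be the degree-$J$ Taylor polynomial of $\Omega$ at $\hat p$. Write $T(q_{\bar u+y})=\sum_{j\le J}b_jy^j$, where the vectors $b_j$ are bounded. Put $y_l=\pi(X_l)-\bar u$, and let $M_j$ be the average of $y_{l_1}\cdots y_{l_j}$ over distinct indices, with $M_0=1$. By multilinearity,
$$\mathbb E(\hat\omega\mid\mathcal G)=\sum_{j\le J}b_jM_j.$$
Since $\sum_ly_l=0$ and $|y_l|\le1$, we have $|\prod_l(1+zy_l)|^2\le e^{N|z|^2}$ for complex $z$. Cauchy's estimate on $|z|=N^{-1/2}$ gives $\binom Nj|M_j|\le e^{1/2}N^{j/2}$. Hence $|M_j|\le Cn^{-j/2}$.

By Equation 1 and Taylor's theorem, the polynomial $\langle q_h,T(q_{\bar u+y})\rangle-h$ is $O(n^{-(J+1)/3})$ on $|y|\le n^{-1/3}$. By equivalence of norms on polynomials of degree at most $J$, its $j$th coefficient is $O(n^{-(J+1-j)/3})$. Multiplying by $M_j$ and summing gives a bias of $O(n^{-(J+1)/3})$, which proves (ii).

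*Remaining claims.* The preceding bounds give $\hat u=\bar u+o(1)$ and $\mathbb E(\|\hat\omega-\omega_{\bar u,q}\|^2\mid\mathcal G)=o(1)$, uniformly. Also, $|\bar u-\pi(x)|\le C\operatorname{diam}(B)^{\min(s,1)}$ for $x\in B$. The map $(u,v,q)\mapsto V_{u,q}(\omega_{v,q})$ is uniformly continuous on $[a,1-a]^2\times\mathcal Q$. Thus (i) holds for sufficiently small cubes, and so does (iv) by Equation 1. ∎

## Appendix C

*Proof of Theorem 1.* For the lower bound, take $f=H_1$ and two constant values of $\pi_1$ at distance $cn^{-1/2}$. The sample laws have Kullback–Leibler divergence $O(c^2)$, so Le Cam's two-point bound applies.

For the upper bound, choose $\beta<\beta'<1$, $\eta=1/2$ and $t_*=\sqrt\kappa/2$. Put $N=n/k$, which is of order a positive power of $n$.

Rescale each cell to the unit cube, and let $z(x)$ be the vector of monomials of degree at most $\lceil s\rceil-1$ in the rescaled coordinates. Let $\Sigma=\sum z(X_{l'})z(X_{l'})^\top$, summed over third-sample units in the cell. The smallest eigenvalue of $\mathbb E\Sigma$ is at least $cN$. By Bernstein's inequality applied entrywise, with probability at least $1-Cke^{-cN}$ every cell has at most $CN$ units and $\lambda_{\min}(\Sigma)\ge cN/2$. We work on this event.

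The local polynomial weights
$$\alpha^{(l)}_{l'}=z(X_l)^\top\Sigma^{-1}z(X_{l'}),$$
for $l'$ in the cell of $l$, are bounded by $C/N$. They reproduce polynomials of degree at most $\lceil s\rceil-1$, so they are admissible by Taylor's theorem. Define
$$\hat\psi=\frac1n\sum_l\Gamma(l,\alpha^{(l)}).$$
By Equation 5, $\mathbb E_*\hat\psi=n^{-1}\sum_l\mu(X_l)+O(1/n)$. The average on the right has mean $\psi$ and variance at most $1/n$.

To bound $\operatorname{Var}_*\hat\psi$, apply Equation 6 and Lemma 1 in three cases.

- For a single unit and $t\le t_*$, we have $\|\alpha^t\|_2^2\le\kappa/4+C/N$. Lemma 1(i) applies, so $\mathbb E_*|\Gamma|^2\le C$.
- For two distinct units in one cell, the sum in Equation 6 is $O(1/N)$. By Lemma 1(ii), the covariance of their statistics $\Gamma$ is $O(1/N)$.
- For units in different cells, that sum vanishes, and the covariance is $O(1/n)$.

Therefore
$$\operatorname{Var}_*\hat\psi\le\frac C{n^2}\Big(n+nN\cdot\frac1N+n^2\cdot\frac1n\Big)\le\frac Cn.\qquad∎$$

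## Appendix D

We prove the upper bounds in Theorems 2 and 3. Let $\beta'>\beta>1$. Fix a cluster size $j$, and suppose that $s\le1$ or $j=1$.

For an ordered tuple $I=(l_1,\dots,l_j)$ of distinct third-sample units, let $\alpha_I$ be uniform on $I$. If the units share a cell in $B$, then $\alpha_I$ is admissible for $l_1$. Let $K$ be the cell of $X_{l_1}$, and define
$$U_I=\frac{\mathbb I\{X_{l_2},\dots,X_{l_j}\in K\}}{(\int_Kg)^{j-1}},\qquad\hat\psi_j=\frac{(n-j)!}{n!}\sum_IU_I\,\Gamma(l_1,\alpha_I).$$

Take $t_*^2=\eta/j$. For $t\le t_*$, we have $\|\alpha_I^t\|_2^2=1/j+t^2(1-1/j)\le(1+\eta)/j$. Writing $Z_i=Z_i(\alpha_I^t)$ and $u_i=\mathbb E_*Z_i$, Equation 6 gives
$$\operatorname{Var}_*Z_i\le\frac{(1+\eta)^3}{j\kappa}\,u_i(1-u_i).\tag{7}$$

Suppose $M$ is a $\mathcal G$-measurable upper bound on all the second moments $\mathbb E_*|F_{X_{l_1}}(Z)|^2$ for such clusters. We claim that
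$$\mathbb E(|\hat\psi_j-\psi|^2\mid\mathcal G)\le C\{n^{-1}+Mn^{-e_j(\beta')}\}.\tag{8}$$

Since $\mathbb E(U_I\mid X_{l_1})=1$, Equation 5 gives $\mathbb E(\hat\psi_j\mid\mathcal G)=\psi+O(1/n)$. Now expand the second moment over pairs $I,I'$.

For disjoint tuples, Equation 6 and Lemma 1(ii) bound the conditional covariance of the two statistics $\Gamma$ by $C/n$. Their covariates are independent, so each such pair contributes $|\psi|^2+O(1/n)$.

Tuples sharing $p\ge1$ indices make up a fraction $O(n^{-p})$ of all pairs. Both tuples contribute only if their $2j-p$ units lie in one cell. Each such pair therefore contributes at most
$$CMk^{2(j-1)}k^{-(2j-p-1)}=CMk^{p-1}$$
in modulus. Since $k\ge n$, the quantity $k^{p-1}/n^p$ is largest at $p=j$. This proves Equation 8.

*Proof of the upper bound in Theorem 2.* Since $1/\kappa$ is not an integer, we can choose $\eta$ with $(1+\eta)^3\le L\kappa$. For $j=L$, Equation 7 and Lemma 1(i) allow $M=1$. The risk is then at most $Cn^{-e_L(\beta')/2}$, and it is always at most one. Let $\beta'\downarrow\beta$. ∎

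*Proof of the upper bound in Theorem 3.* The discrete Fourier expansion on $\{0,\dots,m\}$ writes $\mathbb I\{S\le\tau\}$ as $\sum_\theta a_\theta e^{\iota\theta S}$. The Dirichlet kernel bound gives $\sum_\theta|a_\theta|\le C\log m$. By Minkowski's inequality, it suffices to treat $f=e^{\iota\theta S}\,\mathbb I\{X\in B\}$ uniformly in $\theta$.

For $x\in B$, we have $F_x(z)=\prod_i(1+\zeta z_i)$ with $\zeta=e^{\iota\theta}-1$. Moreover, $|1+\zeta z|^2=1-|\zeta|^2z(1-z)$ for real $z$. Define the first-sample statistic $\rho$ by
$$2\rho\log n=|\zeta|^2\sum_i\hat u_i(1-\hat u_i).$$
For small $\eta$, Lemma 2(i) and Equation 7 give $|\psi|\le n^{-\rho(1-C_0\eta)}$ and
$$\mathbb E_*|F_x(Z)|^2=\prod_i\Big[1+|\zeta|^2\{\operatorname{Var}_*Z_i-u_i(1-u_i)\}\Big]\le n^{2\rho\{1/(j\kappa)-1+C_0\eta\}},$$
where $C_0$ depends only on $a$ and $\kappa$.

If $\rho\ge r(\beta)$, estimate $\psi$ by zero. Otherwise, Equation 3 supplies a $j$ with $e_j(\beta)>0$ and
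$$\rho+\frac{e_j(\beta)}2-\frac\rho{j\kappa}\ge r(\beta),$$
and we use $\hat\psi_j$. When $\beta\ge3/2$, the choice $j=1$ always works, so no restriction on $s$ is needed.

In either case, using Equation 8 for $\hat\psi_j$, the mean squared error is at most
$$Cn^{-2r(\beta)+C_0\eta+J(\beta'-\beta)},\qquad J=\max\{j:e_j(\beta)>0\}.$$
Let $\eta\downarrow0$ and $\beta'\downarrow\beta$. ∎

## Appendix E

Both lower bounds use priors that are independent across cells, as in Robins et al. (2009).

Fix $1<\beta'<\beta$, $q\in\mathcal Q$ and $u_0\in(a,1-a)$, and let every channel equal $q$. Put
$$\sigma^2=u_0(1-u_0),\qquad\kappa_0=\kappa(u_0,q),\qquad\lambda=\sigma(q_1-q_0)/q_{u_0}.$$
By continuity, $\kappa_0$ can be made arbitrarily close to $\kappa$. The function $\lambda$ is bounded, and has mean zero and variance $\kappa_0$ under $q_{u_0}$. Also, $q_{u_0+y}/q_{u_0}=1+y\lambda/\sigma$.

Divide $[0,1]^d$ into $k\asymp n^{\beta'}$ congruent cubic cells. On each cell, let $b(x)\in[0,1]$ be a rescaled copy of a fixed smooth function that vanishes near the boundary and equals one on the central cube of half the side length. Then $P\{b(X)=1\}\ge g_-2^{-d}$.

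Given a vector $\theta_K\in\mathbb R^m$ for each cell $K$, set
$$\pi_i(x)=u_0+\theta_{K,i}\,b(x),\qquad x\in K.$$
Assumption 3 holds for large $n$ if $\max_{K,i}|\theta_{K,i}|=o(k^{-s/d})$.

Let $\Pi$ be a law on vectors obeying this bound. Let $\chi(\theta)$ satisfy $|\chi|\le1$ and $\int\chi\,d\Pi=0$. For real $f$ with $|f|\le1$, define
$$\Psi_K(\theta_K)=\int_K\mu(x)g(x)\,dx,\qquad G=\sum_K\int\chi\,\Psi_K\,d\Pi.$$
Let $\gamma_j$ bound the second moment, under $\Pi$, of the posterior mean of $\chi$ given the proxies of $j$ units in a cell, uniformly over their covariate values. We may always take $\gamma_j=1$. Let $N_j$ be the expected number of cells with exactly $j$ units. For fixed $j$,
$$\sum_{j'\ge j}N_{j'}\le k(ng_+/k)^j\le Cn^{e_j(\beta')}.\tag{9}$$

**Lemma 3.** *Suppose $0<\varepsilon\le1$, $\varepsilon^2\sum_{j\ge1}\gamma_jN_j\le1/8$, and $\varepsilon G\sqrt k\to\infty$. Then $\mathcal R_n(f)\ge\varepsilon G/8$ for large $n$.*

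*Proof.* Draw the $\theta_K$ independently, either all from $\Pi$ or all from $(1+\varepsilon\chi)\Pi$. Given the covariates, both mixture laws factorize over cells. The likelihood ratio in a cell is $1+\varepsilon\mathbb E_\Pi(\chi\mid\text{data in the cell})$.

Bound each Kullback–Leibler divergence by the chi-squared divergence, and average over the covariates. The total divergence is at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

The prior means of $\psi$ differ by $\varepsilon G$. Under one of the priors, any estimator is therefore at least $\varepsilon G/2$ from the prior mean with probability at least $3/8$. Since $|\Psi_K|\le g_+/k$, both prior variances are at most $g_+^2/k$. Thus $\psi$ is within $\varepsilon G/4$ of its prior mean with probability at least $7/8$. The estimation error is then at least $\varepsilon G/4$ with probability at least $1/4$. ∎

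## Appendix F

The construction applies repetition and then parity, as in the polarization lemma of Sahai and Vadhan (2003). Here it amplifies a gap in Fisher information.

*Proof of Theorem 2(i).* Since $(L-1)\kappa<1$, we can choose $(u_0,q)$ and $\vartheta$ with $(L-1)\kappa_0<\vartheta<1$. Set
$$R=\lceil(\log n)^{2/(1-\vartheta)}\rceil,\qquad m_0=\lfloor m/R\rfloor,\qquad\delta^2=2\sigma^2\log(8R)/m_0.$$
Then $\delta=o(k^{-s/d})$ and $m_0\delta^3\to0$.

Form $R$ disjoint groups of $m_0$ latent variables. Under $\Pi$, each group receives an independent uniform sign $\xi$, and $\theta_i=\delta\xi$ for its members. Any remaining coordinates are zero. Let $\chi$ be the product of the $R$ signs, and let
$$f(\vec H)=\prod_{\text{groups}}\operatorname{sgn}\Big(\sum_{i\in\text{group}}H_i-m_0u_0\Big),\qquad\operatorname{sgn}(0)=1.$$

*Separation.* Let $A(y)=\mathbb E\operatorname{sgn}\{\mathrm{Bin}(m_0,u_0+y)-m_0u_0\}$, which is nondecreasing in $y$. By independence of the groups,
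$$G=\int\Big[\frac{A(\delta b(x))-A(-\delta b(x))}2\Big]^Rg(x)\,dx.$$
The integrand is nonnegative. At $y=\pm\delta$, the Chernoff bound shows that the sign differs from that of $y$ with probability at most
$$\exp\{-m_0\delta^2/(2\sigma^2)+O(m_0\delta^3)\}\le1/(4R).$$
Where $b=1$, the $R$th power is therefore at least $\{1-1/(2R)\}^R\ge1/2$. Hence $G\ge g_-2^{-d-1}$.

*Information in small clusters.* Fix $j\le L-1$ units in a cell. Let $P_+$, $P_-$ and $P_0$ be the laws of their proxies for one group when its perturbation is $\delta$, $-\delta$ and $0$. The log likelihood ratios
$$\ell_\pm=\log\frac{dP_\pm}{dP_0}=\sum_{l,i}\log\{1\pm\delta b(X_l)\lambda(W_{li})/\sigma\}$$
are sums of $jm_0$ independent terms. Taylor expansion gives $\mathbb E_0\ell_\pm\ge-j\kappa_0\log(8R)-o(1)$ and $\operatorname{Var}_0\ell_\pm\le C\log R$. By Jensen's inequality,
$$1-\mathrm{TV}(P_+,P_-)=\mathbb E_0e^{\min(\ell_+,\ell_-)}\ge\exp\{-j\kappa_0\log(8R)-C\sqrt{\log R}\}\ge R^{-\vartheta}.$$

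The posterior mean of a group's sign lies in $[-1,1]$ and has expected absolute value $\mathrm{TV}(P_+,P_-)$. Its second moment is thus at most $1-R^{-\vartheta}$. The groups are independent, so for $j\le L-1$ we may take
$$\gamma_j=(1-R^{-\vartheta})^R\le e^{-(\log n)^2}.$$

*Conclusion.* Take $\gamma_j=1$ for $j\ge L$. Equation 9 gives
$$\sum_j\gamma_jN_j\le ne^{-(\log n)^2}+Cn^{e_L(\beta')}.$$
Let $\varepsilon=cn^{-\max\{e_L(\beta'),0\}/2}$ with $c$ small. Since $e_L(\beta')<1<\beta'$, we have $\varepsilon G\sqrt k\to\infty$, and Lemma 3 applies. Letting $\beta'\uparrow\beta$ proves the first claim.

If $\beta>L/(L-1)$, choose $\beta'>L/(L-1)$. Then $\varepsilon$ is constant, which proves the second claim. ∎

## Appendix G

*Proof of Theorem 3(i).* Let $\rho$ minimize Equation 3. It is positive because $r(\beta)<1/2$. Fix a large constant $v$, and put
$$\kappa'=\kappa_0+3/v,\qquad t=\sqrt{2\rho\log n},\qquad U=\log n.$$
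Under $\Pi$, draw $z$ from $\mathcal N(0,v)$ conditioned on $|z|\le U$, and set $\theta_i=\sigma z/\sqrt m$ for all $i$. These perturbations are $o(k^{-s/d})$. Let $\chi=\sin(tz)$.

Let $T=(S-mu_0)/(\sigma\sqrt m)$, and let $\bar T$ be its truncation to $[-2U,2U]$. Take $f=\sin(t\bar T)$. As a function of $S$, this has total variation at most $4Ut$. It is therefore a constant plus a linear combination of indicators $\mathbb I\{S\le\tau\}$ whose coefficients have absolute sum at most $4Ut$. By Minkowski's inequality,
$$\mathcal R_n(f)\le4Ut\,\mathcal R_n^{\rm count}.\tag{10}$$

*Separation.* Given $z$ and $X=x$, the count $S$ is binomial and $T$ has mean $zb(x)$. Expanding the logarithm of its characteristic function gives
$$\mathbb E(e^{\iota tT}\mid z,x)=\exp\big\{\iota tzb(x)-t^2/2+O\big((t^2U+t^3)/\sqrt m\big)\big\}.$$
By Hoeffding's inequality, truncation changes this expectation by $O(e^{-cU^2})$. Hence $\mu(x)=n^{-\rho}[\sin\{tzb(x)\}+o(1)]$ uniformly. For $b\in[0,1]$,
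$$\mathbb E_\Pi\{\sin(tz)\sin(tzb)\}=\tfrac12\big\{e^{-vt^2(1-b)^2/2}-e^{-vt^2(1+b)^2/2}\big\}+o(1).$$
The main term is nonnegative and tends to $1/2$ at $b=1$. Thus $G\ge cn^{-\rho}$.

*Information in a cluster.* Fix $j$ units in a cell, and put $\lambda_{li}=b(X_l)\lambda(W_{li})/\sqrt m$. The posterior density of $z$ on $[-U,U]$ is proportional to the entire function
$$\Phi(z)=e^{-z^2/(2v)}\prod_{l,i}(1+z\lambda_{li}).$$
Given $z$, the variables $\lambda_{li}^2$ are independent and at most $C/m$. Their sum has mean at most $j\kappa_0+o(1)$. By Hoeffding's inequality, $\sum\lambda_{li}^2\le j\kappa_0+1/v$ with probability at least $1-e^{-cm}$.

On this event, for real $y$ and $z\in[-U,U]$,
$$|\Phi(z+\iota y)|\le\Phi(z)\exp\Big[\frac{y^2}2\Big\{\frac1v+\sum_{l,i}\frac{\lambda_{li}^2}{(1+z\lambda_{li})^2}\Big\}\Big]\le\Phi(z)\,e^{j\kappa'y^2/2}.$$
Apply Cauchy's theorem to $e^{\iota tz}\Phi(z)$ on the rectangle with base $[-U,U]$ and height $y_0=t/(j\kappa')$. The factor $e^{-ty+j\kappa'y^2/2}$ equals $n^{-\rho/(j\kappa')}$ on the top side and is at most one on the vertical sides. Therefore
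$$|\mathbb E_\Pi(\chi\mid\text{data})|\le n^{-\rho/(j\kappa')}+\Xi,\qquad\Xi=\frac{y_0\{\Phi(U)+\Phi(-U)\}}{\int_{-U}^U\Phi}.$$

Relative to the law at $z=0$, the mixture law of the data has density $\int_{-U}^U\Phi\big/\int_{-U}^Ue^{-z^2/(2v)}dz$. It follows that
$$\mathbb E_\Pi\Xi=\frac{2y_0e^{-U^2/(2v)}}{\int_{-U}^Ue^{-z^2/(2v)}dz},$$
which decays faster than any power of $n$. The posterior mean is bounded by one, so its second moment is at most $2n^{-2\rho/(j\kappa')}+2\mathbb E_\Pi\Xi+e^{-cm}$. For each fixed $j$, we may thus take $\gamma_j=3n^{-2\rho/(j\kappa')}$.

*Conclusion.* Fix $J$ with $e_{J+1}(\beta)<0$, and take $\beta'$ close enough to $\beta$ that $e_{J+1}(\beta')<0$. Use the preceding $\gamma_j$ for $j\le J$, and $\gamma_j=1$ otherwise. Let
$$e^*=\max\Big\{0,\ \max_{j\le J}\Big(\frac{e_j(\beta')}2-\frac\rho{j\kappa'}\Big)\Big\},\qquad\varepsilon=cn^{-e^*}.$$
For small $c$, Equation 9 gives $\varepsilon^2\sum_j\gamma_jN_j\le1/8$.

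As $\beta'\uparrow\beta$, $\kappa_0\to\kappa$ and $v\to\infty$, we have $\rho+e^*\to r(\beta)<1/2$. For parameters close enough to these limits, $\varepsilon G\sqrt k\to\infty$. Lemma 3 then gives $\mathcal R_n(f)\ge cn^{-(\rho+e^*)}$, and Equation 10 completes the proof. ∎
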